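# Strong uniform consistency of the cross-validated local linear regression estimator under arbitrary censorship

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the local linear smoother of Kaplan–Meier synthetic responses, with its bandwidth chosen by leave-one-out cross-validation and no restriction on the heaviness of the censoring. If the model has Hölder exponent $\nu>1/2$, the estimator is almost surely uniformly consistent for every continuous censoring law under which the lifetime law is identifiable. At $\nu=1/2$ this fails, already for Gaussian errors and Gaussian censoring. We also give an almost sure rate whose exponent is attained. No deterministic bandwidth satisfying the usual conditions is consistent for all censoring laws.

**Key Words:** censored data; cross-validation; Kaplan–Meier weights; local linear estimation; uniform almost sure consistency.

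## 1. Introduction

A regression function can be estimated from right censored data by smoothing the synthetic responses of Koul, Susarla and Van Ryzin (1981). Bouhadjera, Ould Saïd and Remita (2020) study the local linear version of this method. Their uniform almost sure rate concerns a deterministic bandwidth, a bounded lifetime, and a censoring survival function that stays positive at the endpoint of the lifetime. In their simulations, however, the errors and censoring times are Gaussian, so the synthetic responses are unbounded, and the bandwidth is cross-validated.

This suggests a question. *Is the cross-validated estimator uniformly consistent when nothing is assumed about the heaviness of the censoring?* There is reason for doubt. The synthetic responses may have no moment of order greater than one, and a single response can put a tall, narrow spike in the fitted curve. A least squares criterion charges little for such a spike. We show that the answer depends on smoothness, with an exact threshold at the Hölder exponent $1/2$.

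The closest earlier results treat data-driven bandwidths through bounds that are uniform in the bandwidth. Without censoring, Einmahl and Mason (2005) require a moment of order $p>2$ and $h\ge c(\log n/n)^{1-2/p}$; see Dony, Einmahl and Mason (2006) for local polynomials. With censoring, Maillot and Viallon (2009) obtain exact limit laws under assumptions that make the synthetic responses bounded. These results show that every bandwidth in a prescribed range is good. In our setting the range contains bandwidths for which the estimator diverges, and one must prove that the criterion avoids them. The classical theory of cross-validation, such as Wong (1983) and Härdle and Marron (1985), concerns quadratic loss and assumes more than two moments. To our knowledge, neither the threshold nor the rate below has been obtained before.

Section 2 defines the estimator. Section 3 states the consistency theorem and reduces it to three propositions. Section 4 gives the negative results, in the Gaussian model. Section 5 contains the proofs.

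## 2. Model and estimators

Let $O_i=(X_i,Z_i,C_i)$, $i\ge1$, be independent copies of $(X,Z,C)$. We observe $X_i$, $Y_i=\min(Z_i,C_i)$ and $\delta_i=1\{Z_i\le C_i\}$. Let $H$ and $G$ be the distribution functions of $Z$ and $C$, with survival functions $\bar H,\bar G$ and upper endpoints $\tau_H,\tau_G$. We estimate $\mu(x)=\mathbb E[Z\mid X=x]$ on $\mathcal C=[0,1]$, endpoints included. The supremum norm on $\mathcal C$ is $\|\cdot\|$, and the Hölder seminorm is $[\cdot]_\nu$.

The Kaplan–Meier estimator of $\bar G$ and the synthetic responses are
$$\bar G_n(t)=\prod_{i\le n:\ \delta_i=0,\ Y_i\le t}\Big(1-\frac1{\#\{j\le n:Y_j\ge Y_i\}}\Big),\qquad Z_i^\star=\frac{\delta_iY_i}{\bar G(Y_i)},\qquad \widehat Z_i^\star=\frac{\delta_iY_i}{\bar G_n(Y_i-)}.$$

The smoother uses the indices in $I_n=\{i\le n:X_i\in\mathcal C\}$, and unspecified sums run over $I_n$. Let $P_n=n^{-1}\sum\boldsymbol\delta_{X_i}$, where $\boldsymbol\delta_x$ is the point mass at $x$. For a kernel $K$, put $\mathbf k(t)=K(t)(1,t)^\top$ and $\mathbf M(t)=\mathbf k(t)(1,t)$, and define
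$$\widehat\Sigma(x)=\frac1h\int\mathbf M\Big(\frac{y-x}h\Big)P_n(dy),\qquad \hat\ell(x,y)=\frac1h(1,0)\,\widehat\Sigma(x)^{-1}\mathbf k\Big(\frac{y-x}h\Big).$$
The local linear estimator is
$$\widehat\mu_h(x)=\frac1n\sum_j\hat\ell(x,X_j)\widehat Z_j^\star. \tag{1}$$
It is set to zero if the matrix is singular. Let $\widehat\mu_h^{-i}$ be the same fit without the pair $(X_i,\widehat Z_i^\star)$, with $\bar G_n$ unchanged. The cross-validated bandwidth $\hat h$ is the smallest minimizer over a set $\mathcal H_n$ of
$$CV(h)=\frac1n\sum_i\big(\widehat Z_i^\star-\widehat\mu_h^{-i}(X_i)\big)^2. \tag{2}$$
By Lemma 2 below, $CV$ is almost surely continuous on $\mathcal H_n$ for large $n$, so $\hat h$ then exists. No response is truncated.

## 3. Assumptions and Main results

- **A1.** For some $\rho\in(1/2,1)$, $\mathcal H_n$ is a closed subset of $[n^{-\rho},1]$ that meets $[h,2h]$ for every $h\in[n^{-\rho},1/2]$.
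- **A2.** $K\ge0$ vanishes outside $[-1,1]$ and $K(0)>0$. It is absolutely continuous on $\mathbb R$, and $K'$ has bounded variation.
- **A3.** $(X,Z)$ has a density. The density $f$ of $X$ is bounded away from $0$ and $\infty$ on $\mathcal C$.
- **A4.** $C$ is independent of $(X,Z)$, $G$ is continuous, and $0<\tau_H\le\tau_G\le\infty$.
- **A5.** Let $f(z|x)$ be the conditional density of $Z$, and put $\bar f(z)=\int_{\mathcal C}f(z|x)f(x)dx$. We have $f(z|x)=\phi(z,x)\bar f(z)$ for $x\in\mathcal C$, where for some $\nu\in[1/2,1]$ and some function $\Phi\ge1$,
$$\|\phi(z,\cdot)\|+[\phi(z,\cdot)]_\nu\le\Phi(z),\qquad \int(1+|z|)\Phi(z)^r\bar f(z)\,dz<\infty\quad\text{for all }r>0.$$

**Remarks on the Assumptions.** A1 allows the whole interval or a geometric grid, and A2 includes the Epanechnikov kernel. In A4, $\tau_H\le\tau_G$ is the usual identifiability condition, and $\bar G$ may vanish arbitrarily fast. The uncensored case is allowed.

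A5 implies that $\mu$ is $\nu$-Hölder. With independent Gaussian errors it is equivalent to this, since one can take $\Phi(z)=Le^{L|z|}$. For independent integrable errors with a Lipschitz log-density, such as Student errors with more than one degree of freedom, the same is true with $\Phi$ constant.

Put
$$\kappa=\frac{2\nu-1}{2\nu+1}\in[0,1/3].$$

**Theorem 1.** *Under A1–A5 with $\nu>1/2$,*
$$\|\widehat\mu_{\hat h}-\mu\|\longrightarrow0\quad\text{almost surely.}$$
*Suppose moreover that*
$$\mathbb E\big[|Z^\star|^p1\{X\in\mathcal C\}\big]<\infty\quad\text{for some }p\in(1,2], \tag{3}$$
*and put $q=1-1/p$. Then $\|\widehat\mu_{\hat h}-\mu\|=O_{a.s.}(n^{-q\kappa+\epsilon})$ for every $\epsilon>0$.*

We write $A\lesssim B$ if, almost surely and for all large $n$, $A$ is at most $B$ times a finite random factor independent of $n$, $h$ and $x$. The symbols $\asymp$ and $o(\cdot)$ are likewise almost sure and uniform. The letter $L$ denotes deterministic constants.

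With $\phi_i=\phi(Z_i,\cdot)$, define
$$a_i=\frac{\widehat Z_i^\star}n,\qquad v=v_n=\Big(\sum a_i^2\Big)^{1/2},\qquad m=m_n=\frac{\sum a_i\phi_i}{n^{-1}\sum\phi_i},\qquad e_i=a_i-\frac{m(X_i)}n.$$
The error splits as
$$\widehat\mu_h-\mu=\mathcal B_1+\mathcal B_{2,h}+\mathcal B_{3,h}, \tag{4}$$
where
$$\mathcal B_1=m-\mu,\qquad\mathcal B_{2,h}(x)=\int\hat\ell(x,y)\big(m(y)-m(x)\big)P_n(dy),\qquad\mathcal B_{3,h}(x)=\sum e_j\hat\ell(x,X_j).$$
The following propositions hold under A1–A5, for every $\epsilon>0$.

**Proposition 1.** *Almost surely $\|\mathcal B_1\|\to0$, $[m]_\nu\lesssim1$ and $n^{-1/2}\lesssim v\to0$. Under (3), $v\lesssim n^{-q+\epsilon}$ and $\|\mathcal B_1\|\lesssim n^{-q/3+\epsilon}$.*

**Proposition 2.** *For $h\in[n^{-\rho},1]$, $\ \|\mathcal B_{3,h}\|\lesssim v/h+v^{2/5}$.*

**Proposition 3.** *If $\nu>1/2$, then $\hat h/v\to\infty$ almost surely and $\|\mathcal B_{2,\hat h}\|\lesssim v^{\kappa-\epsilon}$. If (3) also holds, then $\hat h\gtrsim v^{1-\kappa+\epsilon}$.*

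Since $\kappa\le1/3$, Theorem 1 follows from these propositions and (4).

The threshold arises as follows. The criterion balances $v^2/h$ against a squared bias of order at most $h^{2\nu}$, so it selects a bandwidth of at least about $v^{1-\kappa}$. The largest response then makes a spike of height at most about $v/\hat h\le v^\kappa$. This bound tends to zero exactly when $\nu>1/2$.

## 4. Study of the Gaussian model

Assume A1–A3, and let
$$Z\mid X\sim\mathcal N(\mu(X),\sigma^2),\qquad C\sim\mathcal N(c,\sigma_C^2),\qquad\sigma_C<\sigma,\qquad q=\frac{\sigma_C^2}{\sigma^2+\sigma_C^2},$$
with $C$ independent of $(X,Z)$ and $\mu$ being $\nu$-Hölder on $\mathcal C$. Then A4 and A5 hold. We shall see that (3) holds for every $p<1/(1-q)$.

**Theorem 2.** *Let $\nu\in[1/2,1)$ and let $\mu$ be the $\nu$-Hölder Weierstrass function $\mu(x)=\sum_{k\ge0}2^{-k\nu}\cos(2^{k+1}\pi x)$.*

*(a) If $\nu=1/2$, the error stays away from zero in probability:*
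$$\lim_{\epsilon\downarrow0}\ \liminf_{n\to\infty}\ \mathbb P\big(\|\widehat\mu_{\hat h}-\mu\|>\epsilon\big)=1.$$
*(b) If $\nu>1/2$, then $\|\widehat\mu_{\hat h}-\mu\|=n^{-q\kappa+o_P(1)}$.*

The example in (a) also satisfies the Hölder condition with any smaller exponent. So Theorem 1 fails for every $\nu\le1/2$, and (b) shows that its rate exponent is attained.

**Theorem 3.** *(a) In the Gaussian model, if $h_n=n^{-b}$ with $q<b<1$, then $\|\widehat\mu_{h_n}-\mu\|\to\infty$ in probability.*

*(b) Keep the law of $(X,Z)$, and let $h_n\to0$ be any deterministic sequence with $nh_n/\log n\to\infty$. There is a continuous $G$ with $\tau_G=\infty$ such that, for every $M$,*
$$\limsup_{n\to\infty}\mathbb P(\|\widehat\mu_{h_n}-\mu\|>M)\ge1/2.$$

For example, let $\mu(x)=x$ and $\sigma_C<\sigma/2$. With the usual bandwidth $n^{-1/5}$, the uniform error tends to infinity in probability. With cross-validation, it tends to zero almost surely.

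## 5. Proofs and Auxiliary results

We use the following published results.

**(F1)** (Stute, 1993.) Under A3 and A4, if $\mathbb E|\psi(X,Z)|<\infty$, then $n^{-1}\sum_{i\le n}\delta_i\psi(X_i,Y_i)/\bar G_n(Y_i-)\to\mathbb E\psi(X,Z)$ almost surely.

**(F2)** (Gill, 1980.) With probability at least $1-1/\lambda$, $\bar G_n(t)\le\lambda\bar G(t)$ for all $t\le\max_{i\le n}Y_i$.

**(F3)** (Bitouzé, Laurent and Massart, 1999.) $\mathbb P\big(\sqrt n\sup_t\bar H(t)|\bar G_n(t)-\bar G(t)|>\lambda\big)\le2.5\,e^{-2\lambda^2+L\lambda}$.

**(F4)** (Giné, Latała and Zinn, 2000, Theorem 3.3, with the decoupling inequality of de la Peña and Montgomery-Smith, 1995.) Let the $X_i$ be independent, and let $k_{ij}(X_i,X_j)$, $i\ne j$, be centered in each variable separately. Suppose that $R^2$ bounds each of
$$\max_{i,j}\sup k_{ij}^2,\qquad \sum_{i,j}\mathbb Ek_{ij}^2,\qquad\sup_{i,x}\sum_j\mathbb Ek_{ij}^2(x,X_j),\qquad\sup_{j,y}\sum_i\mathbb Ek_{ij}^2(X_i,y).$$
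Then $\mathbb P(|\sum_{i\ne j}k_{ij}|>tR)\le Le^{-\sqrt t/L}$ for $t\ge1$.

**(F5)** (de Acosta, 1981.) The average of $n$ centered i.i.d. variables in a separable Hilbert space, with a finite moment of order $p\in(1,2)$, is $o(n^{1/p-1})$ almost surely.

Put $\chi_i=\delta_i1\{X_i\in\mathcal C\}$, $\Phi_i=\Phi(Z_i)$ and
$$\Lambda_i=\sup_{n\ge i}\frac{\bar G(Y_i)}{\bar G_n(Y_i-)},\qquad\omega_i=\chi_i|Z_i^\star|\Phi_i,\qquad\xi_i=\Lambda_i\omega_i.$$
The $\omega_i$ are i.i.d. and integrable, and $|a_i|\Phi_i\le\xi_i/n$ for $i\in I_n$.

Let $\mathcal G$ be the $\sigma$-field generated by all the $Z_i$, $C_i$ and $1\{X_i\in\mathcal C\}$. The quantities $a_i,v,m,\Lambda_i$ are $\mathcal G$-measurable. Given $\mathcal G$, the $X_i$ lying in $\mathcal C$ are independent with laws $\phi_iP$, where $P(dx)=f(x)dx$ on $\mathcal C$. For two such indices,
$$\mathbb P(|X_i-X_j|\le d\mid\mathcal G)\le Ld\min(\Phi_i,\Phi_j). \tag{5}$$

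### 5.1. The Kaplan–Meier weights

**Lemma 1.** *For $i\ne j$, $\ \mathbb E[\Lambda_i^2\mid O_i,O_j]\le L$.*

**Proof of Lemma 1.** We adapt the reverse supermartingale argument of Stute and Wang (1993). In a sample of size $k$, let $R_l$ be the rank of $Y_l$ counted from the largest. For $t<\tau_H$, put
$$\Theta_k(t)=\prod_{l\le k:\ \delta_l=0,\ Y_l<t}(1+3/R_l).$$
Censored observations occur with intensity $dG/\bar G$ times the number at risk. Hence $\mathbb E\Theta_k(t)\le1+3\int_{-\infty}^t\mathbb E\Theta_k\,dG/\bar G$, and Gronwall's lemma gives $\mathbb E\Theta_k(t)\le\bar G(t)^{-3}$.

For $y_1,\dots,y_k\ge0$ we have
$$\sum_{d=1}^k\ \prod_{l<d}\Big(1+\frac{y_l}l\Big)\prod_{d<l\le k}\Big(1+\frac{y_l}{l-1}\Big)\le k\prod_{l\le k}\Big(1+\frac{y_l}l\Big).$$
Indeed, call the two sides $A_k$ and $kB_k$. Then $A_1\le B_1$, and by induction $A_{k+1}=A_k(1+y_{k+1}/k)+B_k\le(k+1)B_{k+1}$.

Thus deleting a uniformly chosen observation does not increase $\Theta_k(t)$ on average. By exchangeability, $\Theta_k(t),\Theta_{k-1}(t),\dots,\Theta_0(t)$ is a nonnegative supermartingale. The maximal inequality gives $\mathbb P(\sup_k\Theta_k(t)\bar G(t)^3>\lambda)\le1/\lambda$.

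Apply this to the sequence with $O_i,O_j$ removed, at $t=Y_i$. In $1/\bar G_n(Y_i-)$, observation $j$ contributes a factor at most $2$. Every other factor is at most $1+1/R_l$, with $R_l$ the rank in the reduced sample. Since $(1+1/R)^3\le(1+3/R)(1+4/R^2)$, we obtain $\mathbb P(\Lambda_i>\lambda\mid O_i,O_j)\le L\lambda^{-3}$. ∎

**Proof of Proposition 1.** By (F1) and the strong law,
$$\sum|a_i|\Phi_i^r+n^{-1}\sum\Phi_i^r\lesssim1\quad\text{for every }r. \tag{6}$$
So the numerator and denominator of $m$ have bounded Hölder norms. They converge at rational points to $\mu$ and $1$, and hence uniformly. This proves the first two claims. Also $\sum|a_i|$ has a positive limit, so $v\gtrsim n^{-1/2}$.

Lemma 1 and Jensen's inequality give
$$\sum_{i\ge1}\mathbb E\min(1,\xi_i^2/i^2)\le\sum_{i\ge1}\mathbb E\min(1,L\omega_1^2/i^2)\le L'\mathbb E\omega_1<\infty.$$
Thus $\sum_{i\ge1}\xi_i^2/i^2<\infty$ almost surely. Consequently
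$$\sum_{N=1,2,4,\dots}V_N<\infty,\qquad\text{where } V_N=N^{-2}\sum_{i<2N}\xi_i^2. \tag{7}$$
Since $v_n^2\le V_N$ for $N\le n<2N$, we get $v\to0$.

Now assume (3). As $\epsilon$ is arbitrary, we may decrease $p$ slightly, so that $p<2$ and $\mathbb E\omega_1^p<\infty$. Lemma 1, Markov's inequality and Borel–Cantelli along dyadic $n$ give $\sum_{i\le n}(\xi_i+\omega_i)^p\lesssim n^{1+\epsilon}$. Hence $v\le n^{-1}(\sum\xi_i^p)^{1/p}\lesssim n^{-q+\epsilon}$.

Choose $y_n$ with $\bar H(y_n)\bar G(y_n)=n^{-1/3}$. By (F3),
$$\sup_{t\le y_n}|\bar G_n(t)/\bar G(t)-1|\lesssim n^{-1/6}\sqrt{\log n}.$$
Eventually at most $2n^{2/3}$ of the $Y_i$ exceed $y_n$, so Hölder's inequality gives $n^{-1}\sum_{Y_i>y_n}(\xi_i+\omega_i)\lesssim n^{-q/3+\epsilon}$. Therefore
$$\Big\|\sum a_i\phi_i-n^{-1}\sum Z_i^\star\phi_i\Big\|\lesssim n^{-q/3+\epsilon}.$$
By (F5), $n^{-1}\sum Z_i^\star\phi_i-\mu$ and $n^{-1}\sum\phi_i-1$ are $o(n^{-q})$ in $L^2(\mathcal C)$. Functions with bounded $\frac12$-Hölder norm satisfy $\|\psi\|\lesssim\|\psi\|_{L^2}^{1/2}$. The bound on $\mathcal B_1$ follows. ∎

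We shall also need
$$\sum e_i^2\asymp v^2. \tag{8}$$
The vectors $(e_i)$ and $(a_i)$ are at distance $\lesssim n^{-1/2}$, so it suffices to show $n\sum e_i^2\gtrsim1$. For $t<\tau_H$, (F3) and the strong law give
$$\liminf_n\, n\sum e_i^2\ge\mathbb E\big[\min\{1,(Z^\star-\mu(X))^2\};\ X\in\mathcal C,\ Y\le t\big].$$
This is positive for $t$ near $\tau_H$, because $\mathbb E[Z^\star\mid X,Z]=Z\ne\mu(X)$ almost surely on $\{X\in\mathcal C\}$.

### 5.2. The smoothing weights

Bernstein's inequality on a grid of mesh $1/n$ gives, for all intervals $I\subset\mathcal C$,
$$|(P_n-P)(I)|\lesssim\sqrt{|I|\log n/n}+\log n/n. \tag{9}$$
For a signed measure $M$ and an interval $J$, let $D_J(M)$ be the supremum of $|M(I)|$ over intervals $I\subset J$. Write $\|\psi\|_{BV(J)}$ for the supremum of $|\psi|$ plus the total variation of $\psi$ on $J$. Integration by parts gives
$$\Big|\int_J\psi\,dM\Big|\le L\|\psi\|_{BV(J)}D_J(M). \tag{10}$$

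Define $\Sigma$ and $\ell$ like $\widehat\Sigma$ and $\hat\ell$, with $P$ in place of $P_n$. Define $\check\ell$ like $\hat\ell$, with the matrix $\widehat\Sigma-\mathbf M(0)/(nh)$. Then
$$\widehat\mu_h^{-i}(X_i)=\sum_{j\ne i}a_j\check\ell(X_i,X_j),\qquad n^{-1}\sum_{j\ne i}\check\ell(X_i,X_j)=1.$$
Put $\zeta=\sqrt{\log n/(nh)}$.

**Lemma 2.** *Let $h\le1$ vary in a range on which $\zeta\to0$ uniformly. Each $w\in\{\ell,\hat\ell,\check\ell\}$ vanishes for $|x-y|>h$, has Lipschitz constant $\lesssim h^{-2}$, and satisfies*
$$w(x,x)\asymp h^{-1},\qquad\|w(x,\cdot)\|_{BV}+h\|\partial_xw(x,\cdot)\|_{BV}\lesssim h^{-1},$$
*with derivatives understood almost everywhere. For $w=\check\ell-\ell$, the last bound holds with $\zeta/h$.*

**Proof of Lemma 2.** The kernel is bounded below near $0$, and $\mathcal C$ contains an interval of length $h/2$ on one side of $x$. So the eigenvalues of $\Sigma(x)$ are bounded away from $0$ and $\infty$. Also $|\Sigma'|\le L/h$. Since $\mathbf M$ and $\mathbf M'$ have bounded variation, (9) and (10) give $|\widehat\Sigma-\Sigma|+h|\widehat\Sigma'-\Sigma'|\lesssim\zeta$. The claims follow by inverting the matrices and using A2. ∎

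Put $\ell^{(2)}(y,y')=\int\ell(x,y)\ell(x,y')P(dx)$. Lemma 2 gives $\ell^{(2)}(y,y)\asymp1/h$.

From now on, $A$ denotes either $\ell$ or $\ell^{(2)}$. It is deterministic and vanishes when its arguments are more than $2h$ apart. Directly from the definitions, $|hA|\le L$ and $|\partial_h(hA)|\le L/h$. For measures $\eta,\eta'$, write $A(\eta,\eta')=\iint A\,d\eta\,d\eta'$.

### 5.3. The residuals

The weights $a_i$ change with $n$, and $v_n$ may decrease very slowly, so a union bound over $n$ is not available. We take a union bound over the level sets of the weights instead.

Fix $\gamma\in(0,1/100]$ with $4\gamma<1-\rho$. We work conditionally on $\mathcal G$ and discard finitely many $n$. We may then assume $1/\bar G_n(0)\le c_0:=2/\bar G(0)$ and $\|m_n\|\le c_1:=1+\|\mu\|$. With $Y_i^-=\max(-Y_i,0)$, write $a_i=b_i^1-b_i^2+b_i^3$, where
$$b_i^1=a_i1\{Y_i>0\},\qquad b_i^2=\frac{c_0\chi_iY_i^-}n,\qquad b_i^3=\frac{\chi_iY_i^-}n\Big(c_0-\frac1{\bar G_n(Y_i-)}\Big).$$
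Then $0\le b_i^r\le c_0|a_i|$. On $\{\chi_i=1\}$, each $b_i^r$ is a monotone function of $Y_i$.

A *layer* is a pair $\alpha=(S,g)$ consisting of an index set and a function with $\|g\|\le1$. For $u\in\{1/2,1/4,\dots\}$, let $\mathcal L_u$ be the set of the following layers, collected over all $n$:

- $(\{i\in I_n:b_i^r>s\},\,1)$, for $r=1,2,3$ and $s\in[u,2u)$;
- $(I_n,\,m_n/c_1)$, if $u\le1/n<2u$.

With $\mathcal G$-measurable constants independent of $u$, we have
$$\#\mathcal L_u\lesssim u^{-4},\qquad|S|\lesssim u^{-1},\qquad\max_{i\in S}\Phi_i\lesssim u^{-\gamma}. \tag{11}$$
The last two bounds follow from (6). For the first, let $N\le n<2N$. A set of the first kind lies in $\{i<2N:c_0\xi_i>Nu\}$, which has at most $c_0^2V_N/u^2$ elements. It is cut out of this set by conditions of the form $i\le n$ and $\pm Y_i\ge t$. So the block supplies at most $2(c_0^2V_N/u^2)^2$ nonempty sets, and we sum over $N$ using (7). There are at most $1/u$ layers of the second kind.

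Put $\eta_i^g=g(X_i)\boldsymbol\delta_{X_i}-g\phi_iP$ and $M_\alpha=\sum_{i\in S}\eta_i^g$.

**Lemma 3.** *Almost surely, the following hold uniformly for all small $u,u'$, all $\alpha=(S,g)\in\mathcal L_u$ and all $(S',g')\in\mathcal L_{u'}$.*

*(i) For every interval $I$, $\ |M_\alpha(I)|\lesssim u^{-\gamma}(1+\sqrt{|S||I|})$.*

*(ii) For every $h\in(0,1]$,*
$$h\Big|\sum_{i\in S,\ j\in S',\ i\ne j}A(\eta_i^g,\eta_j^{g'})\Big|\lesssim(uu')^{-\gamma}\big(1+\sqrt{|S||S'|h}\big).$$

*(iii) Let $T$ be a union of three index sets from $\mathcal L_u$, with $|T|\le u^{-1/5}$. At most $L$ pairs of distinct indices in $T$ satisfy $|X_i-X_j|\le2u^{5/11}$.*

**Proof of Lemma 3.** In each part, we show that the conditional failure probabilities are summable over the levels and apply Borel–Cantelli.

(i) The variance of $M_\alpha(I)$ is $\lesssim u^{-\gamma}|S||I|$. By Bernstein's inequality, the bound fails for a given $I$ with probability at most $2\exp(-c'u^{-\gamma})$, where $c'>0$ is $\mathcal G$-measurable. Take a union bound over the layers, over the same sets with $g=1$, and over intervals with endpoints in $u^2\mathbb Z$. Each grid cell then contains $\lesssim u^{-\gamma}$ points of $S$ and has expected count $\lesssim1$. This extends the bound to all intervals.

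(ii) Put $w=uu'$. Let $k_{ij}=hA(\eta_i^g,\eta_j^{g'})$ for the pairs in the sum, and $k_{ij}=0$ otherwise. These kernels are bounded by $L$, are centered in each variable, and satisfy
$$|k_{ij}|\le L\,1\{|X_i-X_j|\le2h\}+Lh(\Phi_i+\Phi_j). \tag{12}$$
So their second moments in either variable are $\lesssim hw^{-\gamma}$. Apply (F4) with $R\asymp w^{-\gamma/2}(1+\sqrt{|S||S'|h})$ and $t=w^{-\gamma/2}$. The failure probability is smaller than any power of $w$.

Take a union bound over the pairs of layers and over a grid of mesh $w^{10}$ in $[w^9,1]$. Between grid points, the sum changes by $\lesssim|S||S'|w^{-9}w^{10}\lesssim1$. This handles $h\ge w^9$.

By (5) and (11), the probability that some pair of layers contains distinct indices with $|X_i-X_j|\le2w^9$ is $\lesssim w^{-4}w^{-1}w^{9-\gamma}$. Outside this event, (12) bounds the sum by a constant for all $h\le w^9$.

(iii) Put $d=2u^{5/11}$. Call $i\in T$ bad if $X_i$ is within $d$ of some $X_j$ with $j\in T$ and $j<i$. By successive conditioning, the probability of at least $325$ bad indices is at most
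$$\big(L|T|^2d\max_T\Phi_i\big)^{325}\le(u^{1/25})^{325}=u^{13}$$
for small $u$. There are $\lesssim u^{-12}$ sets $T$. Finally, the points that are not bad are $d$-separated, so a bounded number of bad indices gives a bounded number of close pairs. ∎

Using $b=\int_0^\infty1\{b>s\}ds$, we obtain a decomposition with $\mathcal G$-measurable coefficients:
$$a_i-\frac{m(x)}n=\sum_u\ \sum_{\alpha=(S,g)\in\mathcal L_u}c_{u,\alpha}1\{i\in S\}g(x),\qquad\sum_\alpha|c_{u,\alpha}|\lesssim u.$$
A coefficient is nonzero only if $u\lesssim v$ and $|S|\lesssim v^2/u^2$.

Let $u_0$ be the dyadic number in $[v^{1.1},2v^{1.1})$. Since $u\sqrt{|S|}\lesssim\min(v,\sqrt u)$, summing geometric series gives
$$\sum_{u,\alpha}|c_{u,\alpha}|u^{-\gamma}\sqrt{|S|}\lesssim v^{1-2\gamma},\qquad\sum_{u,\alpha}|c_{u,\alpha}|u^{-\gamma}\lesssim v^{1-\gamma},\qquad\sum_{u<u_0,\ \alpha}|c_{u,\alpha}|u^{-\gamma}\lesssim v^{1.05}. \tag{13}$$

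The levels $u\ge u_0$ together contribute
$$t_i=(b_i^1-u_0)_+-(b_i^2-u_0)_++(b_i^3-u_0)_+.$$
We have $|t_i|\lesssim|a_i|$ and $|t_i-a_i|\le3u_0$. Moreover $t_i=0$ outside $T=\{i\in I_n:\max_rb_i^r>u_0\}$, and $|T|\lesssim v^{-1/5}\asymp u_0^{-2/11}$. By Lemma 3(iii),
$$\text{at most }L\text{ pairs of distinct indices in }T\text{ satisfy }|X_i-X_j|\le2\sqrt v. \tag{14}$$
Define
$$W=\sum e_i\boldsymbol\delta_{X_i},\qquad U(A)=\sum_{i\ne j}e_ie_jA(X_i,X_j),\qquad\Gamma(d)=\sum_{i,j\in T,\ i\ne j}|a_ia_j|1\{|X_i-X_j|\le d\}.$$

**Lemma 4.** *(i) For every partition of $\mathcal C$ into equal intervals $J$, $\ \sum_JD_J(W)^2\lesssim v^{2-4\gamma}$.*

*(ii) The measure $W'=W-\sum_Tt_i\boldsymbol\delta_{X_i}$ satisfies $\sup_{|I|\le2\sqrt v}|W'(I)|=o(v)$.*

*(iii) For $h\le\sqrt v$, $\ h|U(A)|\lesssim\Gamma(2h)+o(v^2)$.*

**Proof of Lemma 4.** Put $\eta_i=e_i\boldsymbol\delta_{X_i}-(a_i-m/n)\phi_iP$. By the definition of $m$, the centering terms add up to zero. Thus $W=\sum\eta_i=\sum_{u,\alpha}c_{u,\alpha}M_\alpha$.

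(i) We claim that $\sum_JD_J(M_\alpha)^2\lesssim u^{-2\gamma}|S|$. If $|S||J|\ge1$, this is immediate from Lemma 3(i). Otherwise $\max_JD_J(M_\alpha)\lesssim u^{-\gamma}$, while $\sum_JD_J(M_\alpha)\le2|S|$. Minkowski's inequality and (13) now give (i).

(ii) By Lemma 3(i) and (13), the levels below $u_0$ contribute $\lesssim v^{1.05}+v^{1-2\gamma}v^{1/4}$. The centering terms of the other levels contribute $\lesssim\sqrt v\,u_0^{-\gamma}\sqrt{|T|}\,v=o(v)$.

(iii) Expanding $A(W,W)$ in two ways gives
$$\Big|U(A)-\sum_{i\ne j}A(\eta_i,\eta_j)\Big|\le\sum\big|A(\eta_i,\eta_i)-e_i^2A(X_i,X_i)\big|\lesssim\sum(|a_i|+n^{-1})^2\Phi_i\lesssim v^{2-\gamma}.$$
For the last step, separate the indices with $\Phi_i>v^{-\gamma}$ and use (6).

Now expand $h\sum_{i\ne j}A(\eta_i,\eta_j)$ into pairs of layers. By Lemma 3(ii) and (13), the pairs with $\min(u,u')<u_0$ contribute
$$\lesssim v^{2.05-\gamma}+v^{2-4\gamma}\sqrt h=o(v^2).$$
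The remaining pairs add up to $h\sum_{i\ne j}t_it_jA(\eta_i^1,\eta_j^1)$. By (12), its absolute value is $\lesssim\Gamma(2h)+hu_0^{-\gamma}|T|v^2$, and the last term is $o(v^2)$. ∎

**Proof of Proposition 2.** For $h\le\sqrt v$, Lemma 2, Lemma 4(ii) and (10) give
$$\mathcal B_{3,h}(x)=\sum_{i\in T}t_i\hat\ell(x,X_i)+o(v/h). \tag{15}$$
By (14), the sum has boundedly many nonzero terms, each $\lesssim v/h$. For $h>\sqrt v$, Lemma 4(i) and (10) give $\|\mathcal B_{3,h}\|\lesssim v^{1-2\gamma}/h\le v^{2/5}$. ∎

### 5.4. The cross-validation criterion

Two very large responses with nearly equal covariates predict each other, and so can make a tiny bandwidth look good. This resembles the effect of ties on least squares cross-validation in density estimation (Silverman, 1986). The next lemma excludes it.

**Lemma 5.** *We have $\Gamma(2\sqrt v)\lesssim v^2$, and $\Gamma(Mv)=o(v^2)$ for every fixed $M$. Under (3), $\Gamma(2\sqrt v)=o(v^2)$.*

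**Proof of Lemma 5.** The first claim follows from (14). For the others, fix $\epsilon>0$ and call $i\in I_n$ *large* if $|a_i|\ge\epsilon v$. By (14), it suffices to show that eventually no two large indices have covariates within the stated distance.

If $\chi_l=1$ and $Y_l/Y_i\ge1$, then $|a_l|\ge|a_i|/c_0$. So when $i$ is large, there are at most $k=\lceil c_0^2/\epsilon^2\rceil$ such indices $l\le n$. For $i<j$, let $F_{ij}\in\mathcal G$ be the event that $\chi_i=\chi_j=1$ and that, for each $y\in\{Y_i,Y_j\}$, at most $k$ indices $l<j$, $l\ne i$, have $\chi_l=1$ and $Y_l/y\ge1$. If $i$ and $j$ are both large at some time $n\ge j$, then $F_{ij}$ occurs.

Put $\theta(y)=\mathbb P(\chi=1,\ Y/y\ge1)$ and $\theta_i=\theta(Y_i)$. Then
$$\mathbb P(\chi_i=1,\ \theta_i\le x)\le2x,\qquad\mathbb P(F_{ij}\mid O_i,O_j)\le L\chi_i\chi_je^{-j(\theta_i+\theta_j)/4}. \tag{16}$$
The second bound uses $\mathbb P(\mathrm{Bin}(j-2,\theta)\le k)\le2^k(1-\theta/2)^{j-2}$.

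If $i<j$ are large and $|X_i-X_j|\le Mv$, then the event
$$E_{ij}=F_{ij}\cap\Big\{|X_i-X_j|\le\frac M{\epsilon j}\sqrt{\Lambda_i\Lambda_j|Z_i^\star Z_j^\star|}\Big\}$$
occurs. This event does not depend on $n$. By (5), conditional Cauchy–Schwarz, Lemma 1 and (16),
$$\mathbb P(E_{ij})\le\frac Lj\mathbb E\big[\sqrt{\xi_i\xi_j}\,1_{F_{ij}}\big]\le\frac Lj\mathbb E\big[\sqrt{\omega_1\omega_2}\,e^{-j(\theta_1+\theta_2)/8}\big].$$
We sum, and use the classical weighting from the proof of Hilbert's inequality, $2\sqrt{\omega_1\omega_2}\le\omega_1\sqrt{\theta_1/\theta_2}+\omega_2\sqrt{\theta_2/\theta_1}$. With the first bound in (16), this gives
$$\sum_{i<j}\mathbb P(E_{ij})\le L\,\mathbb E\frac{\sqrt{\omega_1\omega_2}}{\theta_1+\theta_2}\le L\,\mathbb E\frac{\omega_1\chi_2\sqrt{\theta_1/\theta_2}}{\theta_1+\theta_2}\le2L\,\mathbb E\omega_1\int_0^\infty\frac{dx}{\sqrt x(1+x)}<\infty.$$
So only finitely many $E_{ij}$ occur. Each of the corresponding pairs has $|X_i-X_j|>Mv_n$ for large $n$, because $v_n\to0$. This proves the second claim.

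Under (3), eventually $2\sqrt{v_n}\le n^{-q/3}$. Use instead $E_{ij}=F_{ij}\cap\{|X_i-X_j|\le j^{-q/3}\}$. By Hölder's inequality, A5 and (16),
$$\mathbb E\big[\chi_1\sqrt{\Phi_1}\,e^{-j\theta_1/4}\big]\le Lj^{-1+q/12}.$$
Hence $\mathbb P(E_{ij})\le Lj^{-2-q/6}$. This is summable over $i<j$, and we conclude as before. ∎

Put
$$\beta(x)=\int\check\ell(x,y)(m(y)-m(x))P_n(dy),\qquad s_i=\sum_{j\ne i}e_j\check\ell(X_i,X_j),$$
and let $Q_1=n^{-1}\sum s_i^2$ and $Q_2=\sum e_is_i$. Since $\widehat\mu_h^{-i}(X_i)-m(X_i)=\beta(X_i)+s_i$, the bandwidth $\hat h$ minimizes
$$\Delta(h):=CV(h)-n\sum e_i^2=\frac1n\sum(\beta(X_i)+s_i)^2-2Q_2-2\int\beta\,dW. \tag{17}$$
Lemma 2 gives $\|\beta\|+\|\mathcal B_{2,h}\|\lesssim h^\nu$, and comparing the two matrices gives $\|\beta-\mathcal B_{2,h}\|\lesssim1/(nh)$. For $|x-x'|\le h$,
$$|\beta(x)-\beta(x')|\lesssim|x-x'|h^{\nu-1}+|x-x'|^\nu.$$
Hence $[\beta]_\nu\lesssim1$.

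**Lemma 6.** *Let $h\in[n^{-\rho},1]$.*

*(i) $Q_1+|Q_2|\lesssim v^{2-4\gamma}/h$. If $h\le\sqrt v$, then $Q_1+|Q_2|\lesssim v^2/h$.*

*(ii) If $d_n\le\sqrt v$ and $\Gamma(2d_n)=o(v^2)$, then $Q_1\gtrsim v^2/h$ and $Q_2=o(v^2/h)$ for $h\le d_n$.*

*(iii) If $\nu>1/2$, then $|\int\beta\,dW|\lesssim v^{1-2\gamma}h^{\nu-1/2}$.*

**Proof of Lemma 6.** Partition $\mathcal C$ into $\lceil1/h\rceil$ equal cells $J$. Put $|\psi|_J=\sup_J|\psi|+h\,\mathrm{Lip}_J(\psi)$, which dominates $\|\psi\|_{BV(J)}$. Let
$$s(x)=\int\check\ell(x,y)W(dy),\qquad \bar s(x)=\int\ell(x,y)W(dy).$$
Each window meets boundedly many cells. So Lemma 2, (10) and Lemma 4(i) give
$$\sum_J|s|_J^2\lesssim h^{-2}v^{2-4\gamma},\qquad\sum_J|s-\bar s|_J^2\lesssim\zeta^2h^{-2}v^{2-4\gamma}.$$
By (9), $P_n(J)\lesssim h$ and $D_J(P_n-P)\lesssim h\zeta$. Applying (10) again, with Cauchy–Schwarz over the cells, we find
$$\int s^2dP_n+\Big|\int s\,dW\Big|\lesssim\frac{v^{2-4\gamma}}h,$$
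$$\Big|\int s^2dP_n-\int\bar s^2dP\Big|+\Big|\int(s-\bar s)dW\Big|\lesssim\frac{\zeta v^{2-4\gamma}}h=o\Big(\frac{v^2}h\Big).$$
The last equality uses $v\gtrsim n^{-1/2}$ and $4\gamma<1-\rho$.

Next, $s(X_i)-s_i=e_i\check\ell(X_i,X_i)$. The mean square of these differences is $\lesssim v^2/(nh^2)=o(v^2/h)$, and $\sum e_i^2\check\ell(X_i,X_i)\lesssim v^2/h$. This proves the first part of (i).

For $h\le\sqrt v$, Lemmas 4(iii) and 5 give $|U(A)|\lesssim v^2/h$. The preceding bounds then yield
$$Q_1=\sum e_i^2\ell^{(2)}(X_i,X_i)+U(\ell^{(2)})+o(v^2/h),\qquad Q_2=U(\ell)+o(v^2/h).$$
The diagonal sum is $\asymp v^2/h$ by (8). This gives the rest of (i) and, with Lemma 4(iii), part (ii).

For (iii), split each cell into $2^k$ equal parts. Let $\beta_k$ be the step function that equals $\beta$ at their midpoints, and let $\beta_{-1}=0$. Then $\beta_k\to\beta$ uniformly and $\|\beta_k-\beta_{k-1}\|\lesssim(2^{-k}h)^\nu$. By Cauchy–Schwarz and Lemma 4(i),
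$$\Big|\int(\beta_k-\beta_{k-1})dW\Big|\lesssim(2^{-k}h)^{\nu-1/2}v^{1-2\gamma}.$$
Sum over $k\ge0$. ∎

**Proof of Proposition 3.** Take $5\gamma<\kappa$. Put $h_*=v^{1-\kappa}$, so that $h_*^{2\nu}=v^2/h_*=v^{1+\kappa}$. By A1, for large $n$ there is $h_1\in\mathcal H_n\cap[h_*,2h_*]$. From (17) and Lemma 6,
$$\Delta(h_1)\lesssim v^{1+\kappa-4\gamma}.$$

Let $d_n=Mv$, or, under (3), let $d_n=v^{5\gamma}h_*$. In both cases $d_n\le v^{5\gamma}h_*\le\sqrt v$ eventually, and $\Gamma(2d_n)=o(v^2)$ by Lemma 5. For $h\le d_n$,
$$\frac{h^{2\nu}}{v^2/h}=\Big(\frac h{h_*}\Big)^{2\nu+1}\to0,\qquad\frac{v^{1-2\gamma}h^{\nu-1/2}}{v^2/h}=v^{-2\gamma}\Big(\frac h{h_*}\Big)^{\nu+1/2}\to0.$$
Using $(\beta+s)^2\ge s^2/2-\beta^2$ and Lemma 6, we get
$$\Delta(h)\gtrsim v^2/h\ge v^{1+\kappa-5\gamma}.$$
This eventually exceeds $\Delta(h_1)$, so $\hat h>d_n$. Since $M$ is arbitrarily large and $\gamma$ arbitrarily small, both claims about $\hat h$ follow.

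Now take $h=\hat h\ge v$. From $\Delta(\hat h)\le\Delta(h_1)$, the inequality $(\beta+s)^2\ge\beta^2/2-s^2$ and Lemma 6,
$$\int\beta^2dP_n\lesssim v^{1-4\gamma}.$$
Since $[\beta]_\nu\lesssim1$, we have $|\beta|\ge\|\beta\|/2$ on an interval of length $\gtrsim\|\beta\|^{1/\nu}$. By (9),
$$\|\beta\|^{2+1/\nu}\lesssim v^{1-4\gamma}+\log n/n\lesssim v^{1-4\gamma}.$$
As $\nu/(2\nu+1)\ge\kappa$, this gives $\|\beta\|\lesssim v^{\kappa-4\gamma}$. Finally, $\|\mathcal B_{2,\hat h}-\beta\|\lesssim1/(nv)\lesssim v$. ∎

### 5.5. The Gaussian model

On $\{\chi=1\}$, $Y$ has the subdensity $\bar f\bar G$. As $t\to\infty$,
$$-(\log\bar f\bar G)'(t)\sim t(\sigma^{-2}+\sigma_C^{-2}),\qquad\big(\log(t/\bar G(t))\big)'\sim t\sigma_C^{-2}.$$
The first relation also holds with $\int_t^\infty\bar f\bar G$ in place of $\bar f\bar G$. Hence the upper tail of $\chi Z^\star$ is regularly varying with index $-p_0$, where
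$$p_0=1+\sigma_C^2/\sigma^2=1/(1-q)\in(1,2).$$
Its lower tail is sub-Gaussian. So (3) holds for all $p<p_0$, and the rates in Section 3 hold with the present $q$.

Choose $x_n$ with $n\mathbb P(\chi|Z^\star|>x_n)=1$. Then $x_n=n^{1-q+o(1)}$, and $\max_{i\le n}\chi_i|Z_i^\star|/x_n$ has a Fréchet limit. By (F2), $x_n=O_P(n\max|a_i|)$.

Conversely, Lemma 1 and Karamata's theorem give, for each fixed $\lambda$,
$$\mathbb E\sum\Lambda_i^2Z_i^{\star2}1\{|Z_i^\star|\le\lambda x_n\}=O(x_n^2).$$
Thus $nv=O_P(x_n)$. We conclude that
$$v=O_P(\max|a_i|),\qquad v=n^{-q+o_P(1)}. \tag{18}$$
Below, $i^*$ denotes an index maximizing $|a_i|$ over $I_n$.

**Proof of Theorem 2.** Fix $b\in(q,1/2)$. We work on the event $v\ge n^{-b}$, whose probability tends to one. Recall that $h_*=v^{1-\kappa}$. For $h\ge h_*$ we have $h^\nu\ge v/\sqrt h$ and $v/h^\nu\le\sqrt{h_*}$. Therefore
$$\zeta\log n+v\log n=o(h^\nu)\qquad(h\ge h_*). \tag{19}$$

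*Step 1: the bias is of order $h^\nu$.* Put
$$\bar\beta(x)=\int\ell(x,y)(m(y)-m(x))P(dy).$$
As for $\beta$, we have $\|\bar\beta\|\lesssim h^\nu$ and $[\bar\beta]_\nu\lesssim1$.

In this model, $\phi(z,x)$ is a function of $\mu(x)$ whose first two derivatives are bounded by $Le^{L|z|}$. So $m=g_n\circ\mu$, with $g_n$ bounded in $C^2$ on the interval $\mu(\mathcal C)$, by (6). Since $g_n$ converges uniformly to the identity, it converges in $C^1$. Hence $[m-\mu]_\nu\to0$, and
$$\bar\beta=\bar\mu-\mu+o(h^\nu),\qquad\text{where }\bar\mu(x)=\int\ell(x,y)\mu(y)P(dy).$$
Because $\int\ell(x,y)P(dy)=1$, we have $|\bar\mu'|\le Lh^{\nu-1}$. Integration by parts gives
$$\int_0^1(\mu-\bar\mu)(x)\cos(2^{k+1}\pi x)\,dx\ge\tfrac12\,2^{-k\nu}-Lh^{\nu-1}2^{-k}.$$
Take $L\ge1$ and the least $k$ with $(2^kh)^{1-\nu}\ge4L$. This shows that $\int\bar\beta^2dP\gtrsim h^{2\nu}$.

*Step 2: the design fluctuations are negligible.* Let $\|\psi\|\lesssim h^\nu$ and $[\psi]_\nu\lesssim1$. Use the step function approximation from Lemma 6(iii), stopped at cells of length about $\log n/n$. On an original cell $J$, (9) shows that each step and the remainder contribute $\lesssim h^{1+\nu}\zeta$. Therefore
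$$\Big|\int_J\psi\,d(P_n-P)\Big|\lesssim h^{1+\nu}\zeta\log n.$$
Apply this to $\psi(y)=h\ell(x,y)(m(y)-m(x))$ and to $\psi=\bar\beta^2/h^\nu$. With Lemma 2 and Step 1, we obtain
$$\|\beta-\bar\beta\|\lesssim h^\nu\zeta\log n,\qquad\int\beta^2dP_n\asymp h^{2\nu}.$$

*Step 3: cross-validation selects $\hat h\lesssim h_*$.* Given $\mathcal G$, the integral $\int\bar\beta\,dW=\sum\int\bar\beta\,d\eta_i$ is a sum of independent centered terms of size $\lesssim(|a_i|+1/n)h^\nu$. Apply Hoeffding's inequality on a bandwidth grid of mesh $n^{-3}$, and interpolate using $\|\partial_h\bar\beta\|\lesssim1/h$. This gives $|\int\bar\beta\,dW|\lesssim vh^\nu\log n$ for $h\ge h_*$.

Since $\sum|e_i|\lesssim1$, Step 2 and (19) yield $\int\beta\,dW=o(h^{2\nu})$. By Lemma 6(i), $Q_1+|Q_2|$ is $\lesssim v^2/h$ for $h\le\sqrt v$, and is $o(h^{2\nu})$ for $h>\sqrt v$. So (17) gives, with positive finite random constants $c',c''$,
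$$c'h^{2\nu}-c''v^2/h\le\Delta(h)\le c''h^{2\nu}\qquad(h_*\le h\le1).$$
Comparison with a point of $\mathcal H_n\cap[h_*,2h_*]$ shows that $\hat h\lesssim h_*$.

*Step 4: the largest response makes a spike.* By (18), the event $|a_{i^*}|\ge\epsilon v$ has limiting lower probability close to one when $\epsilon$ is small. On this event, $i^*\in T$ and $t_{i^*}=a_{i^*}+o(v)$. By Lemma 5, the other indices of $T$ within $2\sqrt v$ of $X_{i^*}$ have total weight at most $\Gamma(2\sqrt v)/(\epsilon v)=o(v)$. Thus (15) gives
$$|\mathcal B_{3,\hat h}(X_{i^*})|\gtrsim\epsilon v/\hat h\gtrsim\epsilon v^\kappa.$$
The other terms of (4) are smaller. Indeed, $\|\mathcal B_{2,\hat h}\|\lesssim h_*^\nu=o(v^\kappa)$. Also $\|\mathcal B_1\|=o_P(v^\kappa)$, by Proposition 1, (18) and $\kappa<1/3$. Hence
$$v^\kappa=O_P\big(\|\widehat\mu_{\hat h}-\mu\|\big).$$
For $\kappa=0$ this is (a). For $\kappa>0$, together with (18) and Theorem 1, it gives (b). ∎

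**Proof of Theorem 3.** Write $h=h_n$. The index $i^*$ is $\mathcal G$-measurable. By (5) and (6),
$$\mathbb E\Big[h^{-1}\sum_{j\ne i^*}|a_j|1\{|X_j-X_{i^*}|\le h\}\ \Big|\ \mathcal G\Big]\lesssim1.$$
Lemma 2 therefore gives, for any $G$ satisfying A4,
$$\|\widehat\mu_h\|\ge|\widehat\mu_h(X_{i^*})|\ge L^{-1}\max|a_i|/h-O_P(1). \tag{20}$$
Part (a) follows from (18).

For (b), put $p_k=\mathbb P(X\in\mathcal C,\ 2k\le Z\le2k+1)>0$. Choose increasing $n_k$ such that $h_{n_k}\le p_k$ and the numbers $g_k=1/(n_kp_k)<1$ decrease to $0$. Let $\bar G$ be a continuous survival function equal to $g_k$ on $[2k,2k+1]$.

With probability at least $1-1/e$, the sample of size $n_k$ contains an observation with $\chi_i=1$ and $Y_i\in[2k,2k+1]$. Combining this with (F2) for $\lambda=10$, with probability greater than $1/2$ we have
$$\max|a_i|\ge\frac{2k}{10\,n_kg_k}\ge\frac k5\,h_{n_k}.$$
Now apply (20). ∎

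## Concluding remarks

Above the Hölder exponent $1/2$, ordinary cross-validation gives uniform consistency for every continuous censoring law with $\tau_H\le\tau_G$, which no deterministic bandwidth of the usual kind can do. The failure at $\nu=1/2$ is due to the criterion. Indeed, $v_n$ is observable, and Propositions 1 and 2, with $\|\mathcal B_{2,h}\|\lesssim h^\nu$, show that $h=\sqrt{v_n}$ is strongly uniformly consistent at $\nu=1/2$ as well.

The rate in Theorem 1 describes cross-validation and is not claimed to be minimax. Its sharpness is proved for $1/2<\nu<1$ and tail indices in $(1,2)$. The proofs use one covariate and a compactly supported kernel, and do not cover the Gaussian kernel.
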